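# Merging Units Before the Variance Components Are Known: Sharp Sizes of Linear Summaries in the Two-Layer Heterogeneity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-layer heterogeneity model with known subgroup labels and known variance components, multiplying the unit confidence distributions reduces the responses to $m=p+Sq$ sums without loss. We determine how many linear statistics are needed when the random-effect covariance is supplied only after merging. The labels remain known, and the ratio of response covariance to error variance is bounded by a constant $\kappa$.

For isotropic random effects, the best worst-case efficiency of $r$ statistics is exactly $1-\zeta_{\lfloor r/m\rfloor}^2$, where $\zeta_k$ is a Zolotarev number. For any linear covariance structure containing the identity, efficiency $1-\varepsilon$ needs order $m\log^d(1/\varepsilon)$ statistics, with an explicit exponent $d$. An unstructured $q\times q$ covariance has $d=2q-1$, although it has $q(q+1)/2$ parameters. For Gaussian data, the lower bounds extend, up to a constant factor in $\varepsilon$, to moment estimators based on sums of nonlinear messages.

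---

Summaries of massive data are most useful when they can be added, since their total does not grow with the number of data units.

**Example 1 (A health network that releases only totals).** Each hospital uploads one message, and secure aggregation (Bonawitz *et al.*, 2017) reveals only the sum. The efficient weight of a hospital depends on the between-hospital variance, which nobody knows at the time of upload. How long must the messages be?

- Cheng (2016, Theorem 2.1) shows that combining unit-level confidence distributions (CDs) reproduces the full-data estimator *exactly* in a two-layer mixed model. For that model, this sharpens the asymptotic equivalence of Liu *et al.* (2015).
- The theorem takes the variance components as known. REML is suggested for the case where they are not.
- We ask how far the equivalence extends if merging comes first.
  - No linear summary of bounded size remains exact for all designs.
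  - In Cheng's model, we find the least possible loss for every size.
  - For richer random effects, we find the order of the required size. It is governed by the action of the covariance on *two* vectors, and not by the number of variance components.

## 1 The Model

### 1.1 Oracular Formulation

Unit $i=1,\dots,M$ has $n_i$ observations and a known label $L_i\in\{1,\dots,S\}$:
$$y_i=x_i\beta+z_i\alpha_{L_i}+z_iu_i+\epsilon_i,\qquad \beta\in\mathbb R^p,\quad\alpha_s\in\mathbb R^q .$$

- The $u_i$ and $\epsilon_i$ are independent and centred, with $\mathsf{Cov}(\epsilon_i)=\sigma_\epsilon^2I$ and $\mathsf{Cov}(u_i)=\sigma_\epsilon^2D$. Efficiencies do not depend on $\sigma_\epsilon$, so we set $\sigma_\epsilon=1$.
- Stack the responses into $Y\in\mathbb R^N$. Let $F$ be the $N\times m$ design matrix of $(\beta,\alpha_1,\dots,\alpha_S)$, where $m=p+Sq$. Cheng writes it as $(X,ZA)$.
- Put $\Sigma(D)=\mathrm{bdiag}(I+z_iDz_i^\top)$ and $W(D)=\Sigma(D)^{-1}$. The oracle estimator is $(F^\top WF)^{-1}F^\top WY$.

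Fix $\kappa>1$ and a linear space $\mathcal D$ of symmetric $q\times q$ matrices with $I\in\mathcal D$. We assume throughout that
$$D\in\mathcal D,\qquad 0\preceq D\preceq I,\qquad z_i^\top z_i\preceq(\kappa-1)I. \tag{1}$$
Hence $I\preceq\Sigma\preceq\kappa I$. Any bound $D\preceq\bar\tau I$ reduces to (1) by rescaling the $z_i$. Cheng's model is $\mathcal D=\mathbb RI$, with $D=\tau I$ and $\tau=\sigma_u^2/\sigma_\epsilon^2$.

### 1.2 Merged CDs and Linear Summaries

The CD of a unit is the normal law centred at its generalized least squares (GLS) estimate, with the covariance of that estimate. The product of these densities is determined by $F^\top WY$ and $F^\top WF$. Both are sums over units, and both depend on $D$.

A *linear summary of size $r$* is a statistic $B^\top Y=\sum_iB_i^\top y_i$ with $B\in\mathbb R^{N\times r}$. The matrix $B$ may depend on all designs and labels, but not on $D$. Once $D$ is supplied, the relative loss of information is
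$$\mathrm{Loss}(B,D)=\max_{e:\,Fe\ne0}\ \min_{w\in\mathbb R^r}\frac{\|WFe-Bw\|_\Sigma^2}{e^\top F^\top WFe},\qquad\|v\|_\Sigma^2=v^\top\Sigma v. \tag{2}$$
The minimized numerator equals $e^\top\{F^\top WF-F^\top B(B^\top\Sigma B)^+B^\top F\}e$. Thus $\mathrm{Loss}\le\varepsilon$ means that every estimable contrast has a linear unbiased estimator, based on $B^\top Y$, with efficiency at least $1-\varepsilon$ relative to the oracle.

Define
$$\Lambda_r=\sup_{\text{designs}}\ \min_B\ \sup_D\ \mathrm{Loss}(B,D),\qquad r(\varepsilon)=\min\{r:\Lambda_r\le\varepsilon\}.$$
The outer supremum is over all $M$, $n_i$, $x_i$, $z_i$ and labels allowed by (1), with $p,q,S$ fixed.

For convenience we allow rank-deficient designs and empty subgroups. This does not change $\Lambda_r$. Appending observations with zero design rows leaves $\min_B\sup_D\mathrm{Loss}$ unchanged. That quantity is also lower semicontinuous in the design, because the column space of $B$ may be taken in a compact Grassmannian. We can therefore fill every subgroup and perturb every $(x_i,z_i)$ to full column rank, while lowering the loss by arbitrarily little.

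### 1.3 Earlier Work

- Lossless algorithms for mixed models (Luo *et al.*, 2022; Hanada *et al.*, 2026) allow unknown variances by keeping a separate summary for each unit. In our setting, $\sum_ix_i^\top y_i$ and all the $z_i^\top y_i$ are lossless for every $D$, but they are $p+Mq$ numbers.
- Zero loss is linear sufficiency (Baksalary and Kala, 1981). The loss from one misspecified weight matrix is governed by the Kantorovich inequality (Watson, 1955; Marshall and Olkin, 1990).
- Expanding an inverse covariance in basis matrices is the idea behind quadratic inference functions (Qu *et al.*, 2000). Our upper bounds use such expansions.
- Problem (2) is a Kolmogorov width problem. General methods for parametric linear systems give size $O(m\log^{\dim\mathcal D}(1/\varepsilon))$. Bachmayr and Cohen (2017) improve such bounds for special elliptic equations by bounding the ranks of Taylor terms, an idea we also use.

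## 2 Theoretical Properties

### 2.1 Isotropic Random Effects

We use Zolotarev's theorem in the following form (Akhiezer, 1990; Beckermann and Townsend, 2017). Let $\rho\in(0,1)$ solve $(1+\rho)^2=4\kappa\rho$. For each $k\ge1$ there are $\rho<a_1<\dots<a_k<1$ and $\zeta_k\in(0,1)$ such that
$$R(s)=\prod_{i=1}^k\frac{s-a_i}{s+a_i}$$
satisfies $R^2\le\zeta_k$ on $[\rho,1]$. Equality holds, with alternating signs of $R$, at $k+1$ points $s_0<\dots<s_k$ of that interval. Moreover,
$$\zeta_k=4e^{-\gamma k}\prod_{j\ge1}\left(\frac{1+e^{-4j\gamma k}}{1+e^{-(4j-2)\gamma k}}\right)^4,\qquad \gamma=\frac{2\pi K(\rho)}{K(\sqrt{1-\rho^2})}\ge\frac{\pi^2}{\log(16\kappa)}, \tag{3}$$
where $K$ is the complete elliptic integral of the first kind, as a function of the modulus. For $k=0$, put $R=1$, $\zeta_0=1$ and $s_0=\rho$. Finally, let
$$\tau(s)=\frac{2(s-\rho)}{(1-\rho)(s+1)},\qquad\tau_i^*=\tau(a_i).$$

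**Theorem 2.1 (Exact minimax loss).** *Assume (1) with $\mathcal D=\mathbb RI$. For all $p\ge0$, $q,S\ge1$ and $r\ge0$,*
$$\Lambda_r=\zeta_k^2,\qquad k=\lfloor r/m\rfloor .$$
*For $k\ge1$, the statistics $F^\top W(\tau_i^*I)Y$, $i=1,\dots,k$, have loss at most $\zeta_k^2$ for every design and every $\tau\in[0,1]$.*

Remarks on Theorem 2.1:

- It is minimax to run the CD combination at $k$ working variance ratios that depend only on $k$ and $\kappa$. In the worst case, nothing is gained by tailoring the summary to the design or by mixing coordinates.
- By (3), $r(\varepsilon)\sim m\log(1/\varepsilon)/(2\gamma)$ as $\varepsilon\to0$, and
$$r(\varepsilon)\le m\left\lceil\frac{\log(16\kappa)\log(16/\varepsilon)}{2\pi^2}\right\rceil .$$
- For $k=1$ the efficiency is $4\sqrt\kappa/(1+\sqrt\kappa)^2$. This is the Kantorovich bound at the best working ratio.
- The approximation behind the upper bound is known; see Oseledets (2007). Moussa (2020) proved that it is the best low-rank approximation of the Cauchy kernel in maximal relative error. Our lower bound borrows the alternation argument. The additional step is to construct designs on which *every* summary fails, including summaries chosen after seeing the design.

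### 2.2 General Covariance Structures

Define
$$d(\mathcal D)=\max_{\xi,\eta\in\mathbb R^q}\ \dim\{(D\xi,D\eta):D\in\mathcal D\}.$$

**Theorem 2.2 (Two vectors determine the exponent).** *Assume (1), and let $d=d(\mathcal D)$. There are $c,C>0$, depending only on $q$, $\mathcal D$ and $\kappa$, such that for all $p\ge0$, $S\ge1$ and $0<\varepsilon\le1/2$,*
$$c\,m\log^d(1/\varepsilon)\le r(\varepsilon)\le C\,m\log^d(1/\varepsilon).$$
*In the upper bound, each unit computes its contribution from its own data and label.*

**Example 2.**

| Structure $\mathcal D$ | Number of parameters | Exponent $d$ |
|---|---|---|
| Isotropic | $1$ | $1$ |
| Diagonal | $q$ | $q$ |
| Tridiagonal | $2q-1$ | $2q-1$ |
| Unstructured | $q(q+1)/2$ | $2q-1$ |

The relation $\eta^\top(D\xi)=\xi^\top(D\eta)$ gives $d\le2q-1$ for every structure. For $\xi=(1,0,1,0,\dots)$ and $\eta=(0,1,0,1,\dots)$, the map $D\mapsto(D\xi,D\eta)$ is injective on tridiagonal matrices. These two facts give the table.

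Remarks on Theorem 2.2:

- Up to constants, an unstructured covariance costs no more than a tridiagonal one. For $q=4$, as in Cheng's simulations, the exponent is 7, while counting parameters gives 10.
- To our knowledge, neither this exponent nor the matching lower bound was known.
- The role of two vectors was suggested by the degeneracy of determinant kernels at special powers (Faraut and Korányi, 1990). The proof below does not use that theory.

### 2.3 Nonlinear Messages

Suppose unit $i$ contributes an arbitrary message $\phi_i(y_i)\in\mathbb R^r$ that does not depend on $D$. At a fixed value of $(\beta,\alpha)$, put
$$\mathrm{Loss}(\phi,D)=\max_{e:\,Fe\ne0}\min_w\frac{\mathsf{Var}_D\{e^\top F^\top WY-w^\top\sum_i\phi_i(y_i)\}}{e^\top F^\top WFe}.$$
For Gaussian data, this is the relative loss in Godambe information of the best moment equations based on $\sum_i\phi_i(y_i)$. For linear messages it equals (2).

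**Theorem 2.3 (Nonlinearity gains at most a constant factor).** *Assume (1) and Gaussian $u_i,\epsilon_i$. Let the messages be square integrable under every admissible $D$. Then there is a linear summary $B$ of size $r$ such that, for every admissible $D$,*
$$\mathrm{Loss}(\phi,D)\ge\kappa^{-1-q/2}\,\mathrm{Loss}(B,D).$$

Hence such messages need length at least $r(\kappa^{1+q/2}\varepsilon)$ to guarantee loss $\varepsilon$. As $\varepsilon\to0$, the leading term of the size in the isotropic case is unchanged, and so is the order in Theorem 2.2.

### 2.4 Proof of Theorem 2.1

The first lemma is a form of the matrix Kantorovich inequality.

**Lemma 1.** *Let $\widetilde W$ be symmetric with $(1-\delta)W\preceq\widetilde W\preceq(1+\delta)W$ and $0\le\delta<1$. If the columns of $\widetilde WF$ lie in the column space of $B$, then $\mathrm{Loss}(B,D)\le\delta^2$. If $F$ has full column rank, the estimator $(F^\top\widetilde WF)^{-1}F^\top\widetilde WY$ has covariance at most $(1-\delta^2)^{-1}(F^\top WF)^{-1}$.*

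*Proof.* Put $V=\Sigma^{1/2}\widetilde W\Sigma^{1/2}$, so that $\|I-V\|\le\delta$. The first claim follows from $\|(W-\widetilde W)Fe\|_\Sigma=\|(I-V)W^{1/2}Fe\|$.

For the second, reparametrize so that $Q=W^{1/2}F$ has orthonormal columns, and put $T=Q^\top VQ$. Since $V^2\preceq2V-(1-\delta^2)I$, the covariance satisfies
$$T^{-1}Q^\top V^2QT^{-1}\preceq2T^{-1}-(1-\delta^2)T^{-2}\preceq(1-\delta^2)^{-1}I.\qquad\square$$

**Upper bound.** The case $k=0$ is trivial, so let $k\ge1$. Put $\lambda(t)=(1-\rho)(1-t)/\{2(t+\rho)\}$. The maps $\tau(\cdot)$ and $\lambda(\cdot)$ send $[\rho,1]$ bijectively onto $[0,1]$ and $[0,\kappa-1]$, respectively. Direct calculation gives
$$\frac1{1+\tau(s)\lambda(t)}=\frac{(s+1)(t+\rho)}{(1+\rho)(s+t)}. \tag{4}$$

Since $R(s)R(-s)=1$, the function $t\mapsto\{1-R(s)R(t)\}/(s+t)$ has at most simple poles, located at $-a_1,\dots,-a_k$. It vanishes at infinity. Partial fractions and (4) therefore give coefficients $c_i(s)$ with
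$$\frac{1-R(s)R(t)}{1+\tau(s)\lambda(t)}=\sum_{i=1}^k\frac{c_i(s)}{1+\tau_i^*\lambda(t)}. \tag{5}$$

All eigenvalues of $\mathrm{bdiag}(z_iz_i^\top)$ lie in $[0,\kappa-1]$, and $|R(s)R(t)|\le\zeta_k$. Thus $\widetilde W=\sum_ic_i(s)W(\tau_i^*I)$ satisfies Lemma 1 at $D=\tau(s)I$, with $\delta=\zeta_k$.

**Lower bound.** *Step 1: extremal weights.* For $0\le j,l\le k$, put $\tau_j=\tau(s_j)$ and $\lambda_l=\lambda(s_l)$. A Cauchy matrix with increasing positive nodes has all minors positive. By (4) and Cramer's rule, the $k\times(k+1)$ matrix $[(1+\tau_i^*\lambda_l)^{-1}]$ therefore has a null vector $((-1)^l\mu_l)_l$ with every $\mu_l>0$. For $k=0$, take $\mu_0=1$. Define the stochastic matrix
$$\Pi_{jl}=\frac{\mu_l/(1+\tau_j\lambda_l)}{\sum_h\mu_h/(1+\tau_j\lambda_h)} .$$

Apply the null vector to (5), using $R(s_j)R(s_l)=(-1)^{j+l}\zeta_k$. This gives
$$\sum_l\Pi_{jl}(-1)^l=\zeta_k(-1)^j .$$
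By (4), $\Pi$ is a positive diagonal rescaling of a Cauchy matrix. Hence $(\Pi^{-1})_{lj}$ has sign $(-1)^{j+l}$, and
$$\sum_j|(\Pi^{-1})_{lj}|=1/\zeta_k\qquad\text{for every }l. \tag{6}$$

*Step 2: the design.* Fix $\zeta\in(0,\zeta_k)$. Perturb the $\lambda_l$ and $\mu_l$ slightly, so that $\lambda_l\in(0,\kappa-1]$, each $\mu_l/\lambda_l$ is rational, and the sums in (6) remain at most $1/\zeta$. Rescaling $\mu$ does not change $\Pi$. We may thus assume that each $M_l=\mu_l/\lambda_l$ is an integer exceeding $p$.

In each subgroup, place $M_l$ units of class $l$, with $z_i=\sqrt{\lambda_l}\,I_q$. Within class $l$, the $Sq$ columns belonging to $\alpha$ are orthogonal with squared norm $\mu_l$. The class has $SqM_l\ge m$ rows. We can therefore choose the $x_i$ so that its block $F_l$ of $F$ satisfies $F_l^\top F_l=\mu_lI_m$. On this class, $\Sigma(\tau I)=(1+\tau\lambda_l)I$.

*Step 3: a direction that the summary misses.* Let $B$ have $r<(k+1)m$ columns. There are $v_0,\dots,v_k\in\mathbb R^m$, not all zero, such that the stacked vector $v=(F_lv_l)_l$ satisfies $B^\top v=0$. By the bound on the sums in (6), some $j$ satisfies
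$$\|e\|\ge\zeta\max_l\|v_l\|,\qquad\text{where }e=\sum_l\Pi_{jl}v_l .$$

Take $D=\tau_jI$. For every $w$, Cauchy–Schwarz gives $\|WFe-Bw\|_\Sigma^2\ge(v^\top WFe)^2/(v^\top Wv)$. Consequently,
$$\mathrm{Loss}(B,D)\ge\frac{(v^\top WFe)^2}{(v^\top Wv)(e^\top F^\top WFe)}=\frac{\|e\|^2}{\sum_l\Pi_{jl}\|v_l\|^2}\ge\zeta^2 .$$
Let $\zeta\uparrow\zeta_k$. $\square$

### 2.5 Proof of Theorem 2.2

Constants $c,C>0$ depend only on $q,\mathcal D,\kappa$ and may change from line to line. For $U=(\xi,\eta)\in\mathbb R^{q\times2}$ and $E\in\mathcal D$, put
$$Q_E(U)=\operatorname{tr}(U^\top EU).$$
Its gradient in $U$ is $2(E\xi,E\eta)$. Thus $d$ is the maximal Jacobian rank of the quadratic forms $Q_E$, as $E$ runs through a basis of $\mathcal D$.

**Upper bound.** Let $\mathcal P_j$ be the span, over all $U$, of the polynomials $E\mapsto Q_E(U)^j$ on $\mathcal D$. Row and column ranks of a kernel agree, so $\dim\mathcal P_j$ is also the dimension of the span, over $E$, of the functions $U\mapsto Q_E(U)^j$.

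The latter span is the $j$th graded part of the algebra generated by the $Q_E$. By the Jacobian criterion, this algebra has transcendence degree $d$. Its Hilbert polynomial therefore has degree $d-1$, and
$$\dim\mathcal P_j\le C(j+1)^{d-1}. \tag{7}$$

Fix a unit, and put
$$E=I-D,\qquad W_i^1=(I+z_iz_i^\top)^{-1},\qquad H=z_i^\top W_i^1z_i.$$
Then $E\in\mathcal D$, $0\preceq E\preceq I$ and $0\preceq H\preceq(1-1/\kappa)I$. The Woodbury identity gives
$$W_i(D)=W_i^1+\frac{W_i^1z_i\operatorname{adj}(I-EH)\,E\,z_i^\top W_i^1}{\det(I-EH)}. \tag{8}$$

Let $U$ have two independent $\mathcal N(0,H/2)$ columns. The Gaussian moment generating function yields
$$\frac1{\det(I-EH)}=\mathsf E\,e^{Q_E(U)}=\sum_{j\ge0}h_j(E),\qquad h_j(E)=\frac{\mathsf E\,Q_E(U)^j}{j!}.$$
Thus $h_j\in\mathcal P_j$. Also, $h_j(E)$ is the complete symmetric polynomial of degree $j$ in the eigenvalues of $EH$. These lie in $[0,1-1/\kappa]$, so
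$$0\le h_j(E)\le\binom{j+q-1}{q-1}(1-1/\kappa)^j.$$

For $\nu\ge1$, define $\widetilde W_i(D)$ by replacing the reciprocal determinant in (8) with $\sum_{j\le\nu}h_j(E)$. This matrix is symmetric, and $\|\widetilde W_i-W_i\|\le Ce^{-c\nu}$. Since $W_i\succeq I/\kappa$, the relative error is also at most $Ce^{-c\nu}$.

As a function of $E$, every entry of $\widetilde W_i$ lies in the span of the products $fg$ with $\deg f\le q$ and $g\in\mathcal P_0+\dots+\mathcal P_\nu$. This space does not depend on the unit. By (7), it has a basis $f_1,\dots,f_k$ with $k\le C\nu^d$. Hence
$$\widetilde W_i(D)=\sum_{l=1}^kf_l(I-D)\,V_{il},$$
where the symmetric matrices $V_{il}$ depend only on $z_i$.

Keep the $km$ statistics $F^\top\mathrm{bdiag}_i(V_{il})\,Y$, $l\le k$. Take $\nu=\lceil C\log(1/\varepsilon)\rceil$ large enough that the relative error is at most $\sqrt\varepsilon$. Lemma 1 then gives loss at most $\varepsilon$.

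**Lower bound.** We must rule out a further drop in rank caused by the numerator of (8). To do so, we recover all powers of $Q_E(U)$ from $\operatorname{tr}(I+EG)^{-1}$, using weights of at most exponential size.

**Lemma 2.** *Fix a cube in a Euclidean space, and take its grid with $n+1\ge2$ equally spaced points per side. Each coefficient of a polynomial of degree at most $n$ is a fixed linear combination of its grid values. The total absolute weight is at most $C^n$, where $C$ depends only on the cube.*

*Proof.* Consider an interval of length $b$ inside $[-a,a]$. The absolute coefficients of the $i$th Lagrange polynomial sum to at most
$$\frac{(1+a)^n(n/b)^n}{i!\,(n-i)!}\le\{2e(1+a)/b\}^n.$$
Sum over $i$ and take tensor products. $\square$

For $\omega\in\mathbb C^3$, define
$$\Psi(\omega)=\begin{pmatrix}\omega_1+\mathrm i\omega_2&\mathrm i\omega_3\\ \mathrm i\omega_3&\omega_1-\mathrm i\omega_2\end{pmatrix}.$$
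Let $d\omega$ denote the uniform probability measure on the real unit sphere $\mathbb S^2$.

**Lemma 3.** *For each $j\ge1$ there is a real function $g_j$ on $\mathbb S^2$, with $\|g_j\|_{L^2}\le8j^32^j$, such that every complex symmetric $2\times2$ matrix $V$ satisfies*
$$(\operatorname{tr}V)^j=\int g_j(\omega)\operatorname{tr}\{(V\Psi(\omega))^j\}\,d\omega .$$

*Proof.* Write $V=\Psi(v_1,-v_2,-v_3)$ with $v\in\mathbb C^3$. Both sides are homogeneous polynomials of degree $j$ in $v$, so it suffices to treat $v\in\mathbb S^2$. Then $V\Psi(\omega)$ has determinant $1$ and trace $2v^\top\omega$. The trace of its $j$th power is therefore $2T_j(v^\top\omega)$, where $T_j$ is the Chebyshev polynomial. Also, $\operatorname{tr}V=2v_1$.

Gegenbauer's connection formula (NIST DLMF, §18.18) expands $T_j$ in Legendre polynomials:
$$T_j=\sum_{0\le l\le j/2}(2j-4l+1)\,b_{jl}P_{j-2l},\qquad b_{jl}=\frac j2\cdot\frac{(j-l-1)!}{(3/2)_{j-l}}\cdot\frac{(-1/2)_l}{l!},$$
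where $(a)_l$ is the rising factorial. The second factor of $b_{jl}$ is at least $1/(2j^2)$. The third has absolute value at least $1/(4j^2)$. So $|b_{jl}|\ge1/(16j^3)$.

By the Funk–Hecke formula, the integral operator with kernel $T_j(v^\top\omega)$ multiplies spherical harmonics of degree $j-2l$ by $b_{jl}$. The function $(2v_1)^j/2$ is a sum of harmonics of these degrees, and its $L^2$ norm is at most $2^{j-1}$. Dividing each component by $b_{jl}$ gives $g_j$. $\square$

We now fix the objects used in the construction.

- Choose $U_0$ attaining $d$. Choose $E_1=I,E_2,\dots,E_d\in\mathcal D$ such that $E_1U_0,\dots,E_dU_0$ are linearly independent. Write $E(t)=\sum_it_iE_i$.
- Fix a cube in $\mathbb R^d$ on which $0\preceq E(t)\preceq I$.
- Fix a cube in the space of all symmetric $q\times q$ matrices on which $c_0I\preceq G\preceq\min(1,\kappa-1)I$, for some $c_0>0$.
- For $\nu\ge1$, let $\Omega'$ and $\Omega$ be the grids of these two cubes, respectively, with $2\nu+1$ points per side.

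**Lemma 4.** *There are $\delta\in(0,1/2]$ and $C$ such that, for every $\nu\ge1$, the matrix*
$$\mathcal K=\big[\operatorname{tr}\{(I+\delta E(t)G)^{-1}\}\big]_{t\in\Omega',\,G\in\Omega}$$
*has at least $J=\binom{\nu+d}{d}-1$ singular values that are at least $e^{-C\nu}$.*

*Proof.* Let $a\in\mathbb N_0^d$ be a multi-index with $1\le j=|a|\le\nu$. There are $J$ such indices.

The map $U\mapsto(Q_{E_i}(U))_{i\le d}$ is a submersion at $U_0$. The image of a bounded neighbourhood of $U_0$ therefore contains a cube. Apply Lemma 2 on that cube to $y\mapsto(t^\top y)^j$, whose $y^a$ coefficient is a positive integer times $t^a$. We obtain, for all $t$,
$$t^a=\sum_Ub_U\{\operatorname{tr}(U^\top E(t)U)\}^j,\qquad\sum_U|b_U|\le C^j,$$
where the sum is finite and the $U$ lie in a fixed bounded set.

Apply Lemma 3 to each $V=U^\top E(t)U$. This gives
$$t^a=\int\operatorname{tr}\{(E(t)H)^j\}\,d\pi_a(H).$$
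Here $\pi_a$ is a signed measure of total variation at most $C^j$. It is carried by the complex symmetric matrices $H=U\Psi(\omega)U^\top$, which form a fixed bounded set.

Consider the functional that takes a polynomial in $G$ of degree at most $2\nu$, extracts its homogeneous part of degree $j$, and integrates that part against $\pi_a$. By Lemma 2, it is represented by weights $\chi_a$ on $\Omega$ with $\|\chi_a\|_1\le C_1^\nu$. Taking real parts if necessary, we get
$$\sum_{G\in\Omega}\chi_a(G)\operatorname{tr}\{(E(t)G)^i\}=t^a\,\mathbf 1\{i=|a|\},\qquad0\le i\le2\nu. \tag{9}$$
Lemma 2 also gives weights $\chi_a'$ on $\Omega'$ that extract the coefficient of $t^a$. After enlarging $C_1$, we have $\|\chi_a'\|_1\le C_1^\nu$. None of these weights depends on $\delta$.

For $\delta\le1/2$, each entry of $\mathcal K$ differs from $\sum_{i\le2\nu}(-\delta)^i\operatorname{tr}\{(E(t)G)^i\}$ by at most $2q\delta^{2\nu+1}$. By (9), for any two of our multi-indices $a,a'$,
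$$\big|(-\delta)^{-|a|}\chi_{a'}'^{\top}\mathcal K\chi_a-\mathbf 1\{a=a'\}\big|\le2qC_1^{2\nu}\delta^{\nu+1}.$$
Since $J\le2^{\nu+d}$, a small fixed $\delta$ makes the right side at most $1/(2J)$ for all $\nu\ge1$.

The $J\times J$ matrix with entries $(-\delta)^{-|a|}\chi_{a'}'^{\top}\mathcal K\chi_a$ then has least singular value at least $1/2$. It is $\mathcal K$ multiplied on the left and right by matrices whose norms have product at most $JC_1^{2\nu}\delta^{-\nu}$. The claim follows. $\square$

*The design.* Put $b=\max(p,S)$, so that $b\ge m/(q+1)$. Take one unit for each triple $(h,j,G)$ with $h\le b$, $j\le q$ and $G\in\Omega$, and give it $z=G^{1/2}$. Let $\iota_j$ be the $j$th coordinate vector of $\mathbb R^q$.

- If $S\ge p$, put this unit in subgroup $h$ with $x=0$. Let $e_{hj}\in\mathbb R^m$ select coordinate $j$ of $\alpha_h$.
- If $p>S$, put it in subgroup 1. Let column $h$ of $x$ be $G^{1/2}\iota_j$ and the other columns be zero. Let $e_{hj}$ select coordinate $h$ of $\beta$.

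In both cases, $Fe_{hj}$ is supported on the units with first index $h$. It equals $G^{1/2}\iota_j$ on unit $(h,j,G)$, and its squared norm is at most $q|\Omega|$. On unit $(h,j,G)$, the vector $W(D)Fe_{hj}$ equals $G^{1/2}(I+DG)^{-1}\iota_j$.

*Reduction to low rank.* Define linear maps $\Phi_j$ on $\mathbb R^N$ by
$$(\Phi_jv)(h,G)=\iota_j^\top G^{-1/2}v_{(h,j,G)}.$$
Each has norm at most $c_0^{-1/2}$. For $D=\delta E(t)$, the vector $\sum_j\Phi_jW(D)Fe_{hj}$ is row $(h,t)$ of $I_b\otimes\mathcal K$.

Suppose a summary $B$ of size $r$ has loss at most $\varepsilon$ for every $D$. Use (2), together with $\Sigma\succeq I$ and $W\preceq I$. Every row of $I_b\otimes\mathcal K$ is then within squared distance $C\varepsilon|\Omega|$ of the space $\sum_j\Phi_j\operatorname{col}(B)$, which has dimension at most $qr$.

If $qr\le bJ/2$, Lemma 4 and the Eckart–Young theorem give
$$\tfrac12bJe^{-2C\nu}\le C\varepsilon\,b\,|\Omega||\Omega'|.$$
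The grid sizes are polynomial in $\nu$, so $\varepsilon\ge e^{-C_2\nu}$ for a constant $C_2>0$.

Choose $\nu=\lfloor\log(1/\varepsilon)/(2C_2)\rfloor$. If $\nu\ge1$, the last inequality fails. Since $J\ge\nu^d/d!$, we conclude that
$$r>\frac{bJ}{2q}\ge c\,m\log^d(1/\varepsilon).$$
If $\nu=0$, then $\log(1/\varepsilon)<2C_2$, and it suffices to show $r(\varepsilon)\ge m$. This holds because fewer than $m$ statistics have loss 1 when $F$ has full column rank. $\square$

### 2.6 Proof of Theorem 2.3

By translation, assume that the responses have mean zero. Under $D=0$, each $y_i$ is standard normal. For admissible $D$, we have $\Sigma_i(D)\succeq I$ and $\det\Sigma_i(D)\le\kappa^q$. The density of $y_i$ under $D$ is therefore at least $\kappa^{-q/2}$ times its density under $0$. With Bessel's inequality, every square-integrable $f$ satisfies
$$\mathsf{Var}_Df(y_i)\ge\kappa^{-q/2}\,\mathsf{Var}_0f(y_i)\ge\kappa^{-q/2}\,\|\mathsf E_0[y_if(y_i)]\|^2 .$$

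Put $B_i=\mathsf E_0[y_i\phi_i(y_i)^\top]$, which does not depend on $D$. Apply the inequality to $f(y_i)=(WFe)_i^\top y_i-w^\top\phi_i(y_i)$, and sum over the independent units:
$$\mathsf{Var}_D\Big\{e^\top F^\top WY-w^\top\sum_i\phi_i(y_i)\Big\}\ge\kappa^{-q/2}\|WFe-Bw\|^2\ge\kappa^{-1-q/2}\|WFe-Bw\|_\Sigma^2 .$$
Minimize over $w$, divide by $e^\top F^\top WFe$, and maximize over $e$. $\square$

## 3 Numerical Illustration

Take isotropic random effects with $\sigma_u\le\sigma_\epsilon$ and $z_i^\top z_i\preceq256I$, so that $\kappa=257$. This covers random intercepts with up to 256 observations per unit, the unit size in Cheng's simulations. Formula (3) gives the following values.

| Number $k$ of merged CDs | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Guaranteed efficiency $1-\zeta_k^2$ | 0.221 | 0.870 | 0.987 | 0.9988 | 0.9999 |

The guarantees hold for any number of units. Over this class of designs, no linear summary with fewer than $(k+1)m$ statistics guarantees more than the value in column $k$.

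## 4 Discussion

- The labels are known, and $D$ is supplied after merging.
  - Both assumptions favour the analyst, so they strengthen the lower bounds.
  - The upper bounds do not cover label estimation or the effect of plugging in an estimate of $D$.
- We count statistics of the responses only. The explicit estimator in Lemma 1 also uses one $m\times m$ design matrix for each block of $m$ statistics. These matrices are again sums over units.
- Theorem 2.3 concerns moment estimators. Some restriction on decoding is needed, since an arbitrary decoder could read many sums from the digits of one real number.
- The constants in Theorem 2.2 have not been optimized. The sharp constant, and its growth in $q$ and $\kappa$, remain open when $d\ge2$.

## Selected References

Akhiezer, N. I. (1990) *Elements of the Theory of Elliptic Functions*. American Mathematical Society.

Bachmayr, M. and Cohen, A. (2017) Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Mathematics of Computation*, **86**, 701–724.

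Baksalary, J. K. and Kala, R. (1981) Linear transformations preserving best linear unbiased estimators in a general Gauss–Markoff model. *Annals of Statistics*, **9**, 913–916.

Beckermann, B. and Townsend, A. (2017) On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, **38**, 1227–1248.

Bonawitz, K. *et al.* (2017) Practical secure aggregation for privacy-preserving machine learning. *Proceedings of ACM CCS*, 1175–1191.

Cheng, C.-W. (2016) Two-layer heterogeneity model for massive data. Slides on joint work with G. Cheng, August 9.

Faraut, J. and Korányi, A. (1990) Function spaces and reproducing kernels on bounded symmetric domains. *Journal of Functional Analysis*, **88**, 64–89.

Hanada, K., Shimokawa, T. and Maruo, K. (2026) Differentially private one-shot federated inference for linear mixed models via lossless likelihood reconstruction. arXiv:2604.00410.

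Liu, D., Liu, R. Y. and Xie, M. (2015) Multivariate meta-analysis of heterogeneous studies using only summary statistics: Efficiency and robustness. *Journal of the American Statistical Association*, **110**, 326–340.

Luo, C. *et al.* (2022) DLMM as a lossless one-shot algorithm for collaborative multi-site distributed linear mixed models. *Nature Communications*, **13**, 1678.

Marshall, A. W. and Olkin, I. (1990) Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*, **40**, 89–93.

Moussa, J. E. (2020) Minimax separation of the Cauchy kernel. *SIAM Journal on Numerical Analysis*, **58**.

NIST *Digital Library of Mathematical Functions* (DLMF), Chapter 18: Orthogonal Polynomials.

Oseledets, I. V. (2007) Lower bounds for separable approximations of the Hilbert kernel. *Sbornik: Mathematics*, **198**, 425–432.

Qu, A., Lindsay, B. G. and Li, B. (2000) Improving generalised estimating equations using quadratic inference functions. *Biometrika*, **87**, 823–836.

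Watson, G. S. (1955) Serial correlation in regression analysis. I. *Biometrika*, **42**, 327–341.
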